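# On the Bias of DOP Estimators with Shallow Fragments

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistical estimator is *unbiased* if its guesses, averaged over all samples, equal the distribution that produced the samples. In Data-Oriented Parsing (DOP) this property conflicts with generalization. Prescher, Scha, Sima'an and Zollmann proved that an estimator which gives probability to a tree outside the treebank is biased for some instance of the DOP model. Their proof uses entire treebank trees as fragments, and the instance it exhibits generates nothing but the treebank.

First, we show that the conflict needs neither large fragments nor degenerate instances. Fix any context-free grammar with a fresh start symbol, and any finite fragment set containing its fragments of depth at most three. An estimator that gives probability to a single unseen tree, on a single treebank, is biased for *almost every* choice of fragment probabilities. This holds for all sample sizes and all tree sizes. Next, we show that three is the exact threshold: at depth two, every grammar with infinitely many parse trees has an unbiased estimator that generalizes. Finally, we find the same threshold for the number of states in grammars with latent annotations.

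## 1 Introduction

A probabilistic context-free grammar builds a parse tree from independent rules. Data-Oriented Parsing (Scha 1990, Bod 1995) builds it from fragments of any size, up to complete trees. Between these extremes lie the depth-limited models, which are common in experiments (Bod 2001). For a fixed grammar and a fixed depth, such a model has finitely many parameters, while the set of trees it generates is typically infinite.

An estimator *completely overfits* a treebank if it gives probability zero to every tree outside it. The relative frequency of whole trees is unbiased for every model, and it completely overfits every treebank. We ask for which fragment sets an unbiased estimator can do anything else.

**Background.** Johnson (2002) showed that the DOP1 estimator is biased and inconsistent. Prescher, Scha, Sima'an and Zollmann (2004, Theorem 8) proved a result about all estimators. If the model contains all fragments of a treebank, then an estimator that does not completely overfit this treebank is biased for some instance of the model. The instance is the relative-frequency distribution of the treebank. Their argument (Theorem 7 there) applies whenever some instance gives positive probability to the treebank and zero probability to the unseen tree. They attribute the conflict to the richness of the model. Zollmann and Sima'an (2005) went on to construct a consistent estimator, and Zuidema (2006) examined whether DOP estimators recover the fragment weights.

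Outside parsing, Somekh-Baruch, Leshem and Saligrama (2016) use extreme points of a parameter set to rule out unbiased estimators with values in that set. Bi et al. (2026) determine, to leading order, the least worst-case bias of a generator that must produce unseen outcomes with a given probability. In their classes the probabilities of the individual outcomes vary freely within bounds.

These results do not cover a fixed depth-limited model, whose tree probabilities are tied together by finitely many parameters. Nor does the argument of Prescher et al. carry over. Take the rules $S\to A$, $A\to aA$, $A\to b$ and fragments of depth at most three. Every derivation of $a^5b$ uses a fragment that rewrites $A$ as $a^\ell A$ with $\ell\in\{1,2,3\}$, and this fragment can be repeated. Hence every instance that generates $a^5b$ also generates $a^{11}b$, even if zero probabilities are allowed.

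**Preview.** Our main result (Theorem 6) strengthens the theorem of Prescher et al. in two ways. Fragments of depth three replace whole trees, and "almost every instance" replaces "some instance". All the instances we consider give positive probability to all parse trees. Theorem 8 shows that depth three cannot be lowered, for any grammar with infinitely many parse trees.

The proof replaces the missing instance by a limit of grammars with *signed* weights. Section 3 shows that such limits constrain an unbiased estimator just as genuine instances do. Section 4 constructs, at depth three, a nonnegative limit that vanishes at exactly one prescribed tree. Section 5 treats depth two, and Section 6 treats latent annotations.

## 2 The Depth-Limited DOP Model

Let $G$ be a finite context-free grammar with nonterminal set $\mathcal N$ and start symbol $S$, in which every rule occurs in some full parse tree. We assume that $S$ occurs on no right-hand side. This is the convention of a fresh root label, as in footnote 3 of Prescher et al. (2004).

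A *fragment* is a finite derivation tree of $G$ with at least one rule application. Its unexpanded nonterminal leaves are its *sites*. For a fragment $t$, we write $R_t$ for its root label and $|t|$ for its number of rule applications. Its *depth* is the largest number of rule applications on a path from the root. The set of fragments of depth at most $d$ is $\mathcal F_d$, so $\mathcal F_1$ is the set of rules. A *fragment set* is a finite set $\mathcal F\supseteq\mathcal F_1$ of fragments.

A *tree* is a fragment without sites. The set of trees is $\mathcal T$, and the set of trees with root $S$ is $\mathcal X$. We write $y=\sigma(y_1,\dots,y_k)$ if $\sigma$ is the rule at the root of $y$ and $y_1,\dots,y_k$ are the trees at its nonterminal daughters, where $k\ge0$. We write $t\sqsubseteq y$ if $y$ arises by substituting trees at the sites of $t$. The tree at site $v$ is then $y|v$.

We use three notions.

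**Tree weight:** For real weights $w\in\mathbb R^{\mathcal F}$, define recursively
$$W_w(y)=\sum_{t\in\mathcal F,\ t\sqsubseteq y} w(t)\prod_{v\text{ site of }t}W_w(y|v). \tag{1}$$
This is the sum, over the derivations of $y$, of the product of their fragment weights. It is a polynomial in $w$ with nonnegative coefficients. If $w(t)$ is given degree $|t|$, then $W_w(y)$ is homogeneous of degree $|y|$.

**Instance:** Let $\Delta$ be the set of strictly positive $\pi\in\mathbb R^{\mathcal F}$ with $\sum_{t:R_t=A}\pi(t)=1$ for every $A\in\mathcal N$. Let $\Pi_{\mathcal F}$ be the set of $\pi\in\Delta$ for which $W_\pi$ sums to one over $\mathcal X$. Each $\pi\in\Pi_{\mathcal F}$ gives an instance $p_\pi=W_\pi$, which is a distribution on $\mathcal X$ with full support. The words "null" and "almost every" refer to Lebesgue measure. On $\Delta$ this is the measure of dimension $|\mathcal F|-|\mathcal N|$.

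**Estimator:** A treebank is a sequence $f=\langle x_1,\dots,x_n\rangle\in\mathcal X^n$ with $n\ge1$. Put $\|f\|=\sum_i|x_i|$ and $W_w(f)=\prod_iW_w(x_i)$. An estimator $\mathrm{est}_n$ maps treebanks to probability distributions on $\mathcal X$. Its *bias at the tree $x$* is
$$b_\pi(x)=\sum_{f\in\mathcal X^n}W_\pi(f)\,\mathrm{est}_n(f)(x)-p_\pi(x).$$
It is *unbiased for $\pi$* if $b_\pi(x)=0$ for all $x\in\mathcal X$.

We do not require the values of an estimator to lie in the model. So the negative results below also cover estimators that use larger fragments, smoothing, or a different formalism.

## 3 An Excursion into Signed Weights

Unbiasedness is a condition on genuine probability distributions. In this section we turn it into a family of polynomial identities, which then hold for arbitrary real weights. Continuing an unbiasedness equation analytically is an established device; see Haber and Malinovsky (2018) and Kamath et al. (2023).

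### Normalization

For positive $w$, let $Z_A(w)$ be the sum of $W_w(y)$ over the trees with root $A$. Let
$$D=\{w\in(0,\infty)^{\mathcal F}: Z_A(w)<\infty\text{ for all }A\in\mathcal N\}.$$
If $w\in D$, then every positive vector below $w$ is in $D$. For $\pi\in\Delta$ we have $Z_A(\pi)\le1$, because distinct finite derivations are disjoint events of the random rewriting process. So $D$ is nonempty and contains an open box.

Put $\Omega=(0,\infty)^{\mathcal N}$, and define $\Psi:\Delta\times\Omega\to(0,\infty)^{\mathcal F}$ by
$$\Psi(\pi,z)(t)=\pi(t)\,z_{R_t}\Big/\prod_{v\text{ site of }t}z_{\mathrm{label}(v)}.$$
Induction on (1) gives
$$W_{\Psi(\pi,z)}(y)=z_{R_y}W_\pi(y). \tag{2}$$
In particular, $\Psi$ takes its values in $D$. This rescaling is the usual passage between weighted and probabilistic grammars (Chi 1999, Smith and Johnson 2007).

**Theorem 1** *The set $\Pi_{\mathcal F}$ is not null. If $E\subseteq\Pi_{\mathcal F}$ is not null, then $\Psi(E\times\Omega)$ is not null.*

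**Proof:** Given $w\in D$, put $z_A=Z_A(w)>0$ and
$$\pi(t)=w(t)\prod_{v\text{ site of }t}z_{\mathrm{label}(v)}\Big/z_{R_t}.$$
Summing (1) over the trees with root $A$ shows that $\pi\in\Delta$. Also $w=\Psi(\pi,z)$, and (2) gives $Z_S(\pi)=1$. Hence $\Psi(\Pi_{\mathcal F}\times\Omega)=D$.

The map $\Psi$ is smooth, and its domain and target both have dimension $|\mathcal F|$. So it maps null sets to null sets. As $D$ is not null, neither is $\Pi_{\mathcal F}$.

By Sard's theorem, the Jacobian determinant of $\Psi$ is not identically zero. It is a rational function, so it vanishes only on a null set. The rest of the domain is covered by countably many open sets on which $\Psi$ is a diffeomorphism. One of them meets $E\times\Omega$ in a set that is not null, and the image of that set is not null. **q.e.d.**

### Bias as a Power Series

We use the following standard fact: a real-analytic function on a connected open subset of $\mathbb R^k$ is either identically zero or has a null zero set (see Mityagin 2020).

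**Theorem 2** *Suppose that $b_\pi(x_0)=0$ for all $\pi$ in a subset of $\Pi_{\mathcal F}$ that is not null. Then, for every integer $m$ and every $w\in\mathbb R^{\mathcal F}$,*
$$\sum_{f\in\mathcal X^n,\ \|f\|=m}\mathrm{est}_n(f)(x_0)\,W_w(f)\;=\;W_w(x_0)\sum_{g\in\mathcal X^{n-1},\ \|g\|=m-|x_0|}W_w(g). \tag{3}$$
*Both sums are finite.*

Here the empty sequence has size zero and weight one.

**Proof:** There are finitely many trees of each size. So the sums in (3) are finite, and
$$B(w)=\sum_{f\in\mathcal X^n}\mathrm{est}_n(f)(x_0)\,W_w(f)-W_w(x_0)\,Z_S(w)^{n-1}$$
is a well-defined power series in $w$. Its coefficients are bounded in absolute value by those of $2Z_S^n$, so it converges absolutely on $D$. By (2), for $\pi\in\Pi_{\mathcal F}$,
$$B(\Psi(\pi,z))=z_S^{\,n}\,b_\pi(x_0).$$
By Theorem 1, $B$ therefore vanishes on a subset of $D$ that is not null.

Let $D^\circ$ be the union of the open boxes $\prod_t(0,w(t))$ with $w\in D$. Any two of these boxes meet, so $D^\circ$ is connected, and $B$ is analytic on it. The set $D\setminus D^\circ$ meets each ray from the origin in at most one point, so it is null. Hence $B$ vanishes on a subset of $D^\circ$ that is not null, and thus on all of $D^\circ$.

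It follows that every coefficient of $B$ is zero. When $w(t)$ has degree $|t|$, the homogeneous part of $B$ of degree $m$ is the difference of the two sides of (3). **q.e.d.**

### Limit Series

Call $q:\mathcal X\to\mathbb R$ a *limit series* of $\mathcal F$ if there are $w_1,w_2,\ldots\in\mathbb R^{\mathcal F}$ with $W_{w_j}(x)\to q(x)$ for every $x\in\mathcal X$. The weights may be negative and unbounded, and $q$ need not be summable. The next theorem extends Theorem 7 of Prescher et al. from instances to limit series.

**Theorem 3** *Let $f_0\in\mathcal X^n$ and $x_0\in\mathcal X$ satisfy $\mathrm{est}_n(f_0)(x_0)>0$. Suppose that $\mathcal F$ has a limit series $q\ge0$ that is zero at $x_0$ and positive at every tree of $f_0$. Then $b_\pi(x_0)\ne0$ for almost every $\pi\in\Pi_{\mathcal F}$.*

**Proof:** Suppose not. Apply (3) with $m=\|f_0\|$ and $w=w_j$, and let $j\to\infty$. The sums are finite and $q(x_0)=0$, so
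$$\sum_{f=\langle x_1,\dots,x_n\rangle,\ \|f\|=m}\mathrm{est}_n(f)(x_0)\prod_{i=1}^nq(x_i)=0.$$
All terms are nonnegative, and the term for $f_0$ is positive. This is a contradiction. **q.e.d.**

## 4 Bias and Fragments of Depth Three

We now need a nonnegative limit series that vanishes at one given tree. It will have the form $(h(x)-h(x_0))^2$, where $h$ assigns different real numbers to different trees.

Take a number $u_\sigma$ for each rule $\sigma$ and a number $c_i$ for each daughter position $i$. Define
$$h(\sigma(y_1,\dots,y_k))=u_\sigma\prod_{i=1}^k\bigl(h(y_i)+c_i\bigr). \tag{4}$$
This is a variant, for ordered and labeled trees, of the tree-distinguishing polynomial of Liu (2021). The following proof adapts Liu's argument by irreducibility and unique factorization.

**Theorem 4** *If the real numbers $u_\sigma$ and $c_i$ are algebraically independent over $\mathbb Q$, then $h$ is injective on $\mathcal T$.*

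**Proof:** We may regard $h(y)$ as a polynomial in $\mathbb Q[u,c]$. By induction, its total degree in the variables $u$ is $|y|$. At $u=0$ it vanishes, and at $c=0$ it is a monomial of degree $|y|$.

We first show that $h(y)+c_i$ is irreducible. Let $h(y)+c_i=PQ$. At $u=0$ the product is $c_i$, so one factor, say $P$, is such that $P(0,c)$ is a nonzero constant. At $c=0$ the product is a monomial, so $P(u,0)$ is a scalar multiple of a monomial. Since $P(0,0)\neq0$, it is constant. Hence $Q(u,0)$ has degree $|y|$, and $P$ has degree zero in $u$. Thus $P=P(0,c)$ is constant.

So (4) is a factorization into irreducibles. At $u=0$, the factor $u_\sigma$ becomes $0$ and the factor $h(y_i)+c_i$ becomes $c_i$. This identifies the position and the scaling of each factor. By unique factorization, $h(y)$ determines $\sigma$ and each $h(y_i)$. By induction it determines $y$. **q.e.d.**

Fix such numbers from now on. The functions $1$, $h$ and $h^2$ can be computed together from the bottom of a tree upward. A substitution grammar, however, passes only one number through each site. We hide the second and third quantities in small perturbations of the first, and recover each of them by looking one level deeper. The coefficients diverge as the perturbation shrinks, much as in approximate bilinear algorithms (Bini 1980).

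**Theorem 5** *For every real $a$, the function $x\mapsto(h(x)-a)^2$ is a limit series of $\mathcal F_3$.*

**Proof:** For a rule $\sigma$ with $k$ nonterminal daughters and for $j\in\{0,1,2\}$, expand
$$\Bigl(u_\sigma\prod_{i=1}^k(X_i+c_i)\Bigr)^j=\sum_{e\in\{0,\dots,j\}^k}\gamma_{\sigma,j,e}\prod_{i=1}^kX_i^{e_i}. \tag{5}$$
Let $\varepsilon$ be real. Define functions $\Phi_j$ and $I_j$ on $\mathcal T$ by simultaneous recursion. For $y=\sigma(y_1,\dots,y_k)$, put
$$\Phi_j(y)=\sum_{e\in\{0,\dots,j\}^k}\gamma_{\sigma,j,e}\prod_{i=1}^kI_{e_i}(y_i), \tag{6}$$
$$I_2(y)=\Phi_2(y),\qquad I_1(y)=\Phi_1(y)+\varepsilon I_2(y),\qquad I_0(y)=\Phi_0(y)+\varepsilon I_1(y). \tag{7}$$
For each $y$, these values are polynomials in $\varepsilon$. At $\varepsilon=0$, induction using (4) and (5) gives $I_j(y)=\Phi_j(y)=h(y)^j$.

Now fix $\varepsilon\ne0$. For a fragment $t$, define $V_t:\mathcal T\to\mathbb R$ by
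$$V_t(y)=\begin{cases}\prod_{v\text{ site of }t}I_0(y|v)&\text{if }t\sqsubseteq y,\\[2pt] 0&\text{otherwise.}\end{cases}$$
Let $\mathcal U_j$ be the linear span of the $V_t$ with $t\in\mathcal F_j$, and let $\mathcal U_0=\{0\}$. Put $\mathcal V_j=\mathcal U_j+\mathbb RI_0$. These spaces increase with $j$, and they have the following closure property.

> If $g_1,\dots,g_k\in\mathcal V_j$, then the function that equals $\prod_ig_i(y_i)$ on trees $\sigma(y_1,\dots,y_k)$, and zero on trees with another root rule, lies in $\mathcal U_{j+1}$.

By multilinearity it suffices to check this when each $g_i$ is $I_0$ or some $V_{t_i}$ with $t_i\in\mathcal F_j$. If the root label of some $t_i$ differs from the label of the $i$-th site of $\sigma$, the function is zero. Otherwise it is $V_t$, where $t$ arises from $\sigma$ by attaching $t_i$ at the $i$-th site whenever $g_i=V_{t_i}$. This $t$ has depth at most $j+1$.

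In (6), $\Phi_j$ involves only $I_0,\dots,I_j$. We apply the closure property three times, summing over the rules each time.

1. Since $I_0\in\mathcal V_0$, we have $\Phi_0\in\mathcal U_1$.
2. Hence $I_1=(I_0-\Phi_0)/\varepsilon\in\mathcal V_1$, and so $\Phi_1\in\mathcal U_2$.
3. Hence $I_2=(I_1-\Phi_1)/\varepsilon\in\mathcal V_2$, and so $\Phi_2\in\mathcal U_3$.

Thus there are real coefficients $\alpha(t)$ and $\beta(t)$ such that
$$I_0=\Phi_0+\varepsilon\Phi_1+\varepsilon^2\Phi_2=\sum_{t\in\mathcal F_3}\alpha(t)V_t,\qquad \Phi_2-2a\Phi_1+a^2\Phi_0=\sum_{t\in\mathcal F_3}\beta(t)V_t. \tag{8}$$
Set $w_\varepsilon(t)=\beta(t)$ if $R_t=S$, and $w_\varepsilon(t)=\alpha(t)$ otherwise.

No site is labeled $S$. So, on trees whose root is not $S$, the first equation in (8) says that $I_0$ satisfies the recursion (1) for $w_\varepsilon$. By induction on size, $W_{w_\varepsilon}=I_0$ on these trees. For $x\in\mathcal X$, the recursion (1) and the second equation in (8) then give
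$$W_{w_\varepsilon}(x)=\Phi_2(x)-2a\Phi_1(x)+a^2\Phi_0(x).$$
As $\varepsilon\to0$, this tends to $(h(x)-a)^2$. **q.e.d.**

We can now prove the main result.

**Theorem 6** *Let $\mathrm{est}_n$ be any estimator. Let $f_0\in\mathcal X^n$ be a treebank, and let $x_0$ be a tree outside $f_0$ with $\mathrm{est}_n(f_0)(x_0)>0$. Let $\mathcal F$ be a fragment set that contains*

*(a) all fragments of $G$ of depth at most three, or*

*(b) all trees of $f_0$.*

*Then $b_\pi(x_0)\neq0$ for almost every $\pi\in\Pi_{\mathcal F}$.*

*In particular, if $\mathcal F\supseteq\mathcal F_3$, an estimator that is unbiased on a subset of $\Pi_{\mathcal F}$ of positive measure completely overfits every treebank.*

**Proof:** In case (a), take $q(x)=(h(x)-h(x_0))^2$. By Theorem 5 this is a limit series of $\mathcal F$, where the fragments outside $\mathcal F_3$ get weight zero. By Theorem 4 it vanishes only at $x_0$.

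In case (b), give weight one to the trees of $f_0$ and weight zero to all other fragments. Then $q=W_w$ is the indicator function of the set of trees in $f_0$.

In both cases Theorem 3 applies. **q.e.d.**

Case (b) includes the setting of Prescher et al., in which $G$ and $\mathcal F$ are read off from $f_0$. It does not use the fresh root label. Since $\Pi_{\mathcal F}$ is not null, their theorem follows. "Almost every" cannot be replaced by "every", because the constant estimator with value $p_\pi$ is unbiased for $\pi$.

In case (a), the model is fixed before any data are seen. It depends neither on $n$ nor on the sizes of the trees. This case also covers a model read off a treebank with any depth limit $d\ge3$, provided that the treebank contains every member of $\mathcal F_3$. Under any distribution with full support on $\mathcal X$, the probability of this condition tends to one as $n$ grows, because $\mathcal F_3$ is finite.

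So a depth limit of three or more does not reconcile unbiasedness with generalization, even if unbiasedness is demanded only in a small neighborhood of one grammar.

## 5 Avoiding Overfitting at Depth Two

At depth two, the probabilities of pumped trees obey a linear recurrence of order two. A Hankel determinant therefore vanishes, as it does for stochastic automata with few states (Carlyle and Paz 1971). The signs in this determinant allow us to move probability to an unseen tree without creating bias.

**Theorem 7** *Let $\mathcal X$ be infinite and let $n\ge4$. There is an estimator $\mathrm{est}_n$ with the following properties.*

*(i) It is unbiased for every $\pi\in\Pi_{\mathcal F}$ and every fragment set $\mathcal F\subseteq\mathcal F_2$.*

*(ii) On some treebank it gives probability $1/(2n)$ to a tree outside that treebank.*

*(iii) For every $f$, the distribution $\mathrm{est}_n(f)$ is generated by a stochastic tree-substitution grammar whose fragments occur in $f$.*

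**Proof:** As $\mathcal X$ is infinite, some parse tree repeats a nonterminal $A$ along a path. So there are a fragment $s$ with root $S$, a fragment $t$ with root $A$, and a tree $y$ with root $A$, where $s$ and $t$ each have exactly one site, labeled $A$. Write $\circ$ for substitution and $t^j$ for $j$ nested copies of $t$. Put
$$\eta_j=t^{j+1}\circ y,\qquad \xi_j=s\circ\eta_j,\qquad p_j=p_\pi(\xi_j)\qquad(j\ge0).$$
The trees $\xi_j$ have different sizes, so they are distinct.

For a tree $z=\sigma(z_1,\dots,z_k)$, let $\nu(z)\in\mathbb R^2$ have the coordinates $\nu_1(z)=W_\pi(z)$ and $\nu_2(z)=\prod_iW_\pi(z_i)$. A fragment of depth at most two at the top of $z$ consists of $\sigma$ and the root rules of the $z_i$ with $i$ in some set $J$. Call it $t_J$, and let $\pi$ be zero outside $\mathcal F$. Then (1) reads
$$\nu_1(z)=\sum_{J\subseteq\{1,\dots,k\}}\pi(t_J)\prod_{i\in J}\nu_2(z_i)\prod_{i\notin J}\nu_1(z_i).$$
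Consequently $\nu(z)$ is a linear function of $\nu(z_i)$, once we fix $\sigma$, the root rule of $z_i$, and the trees at the other daughters.

All the $\eta_j$ have the same root rule. Apply the last observation along the paths from the sites of $t$ and $s$ to their roots. This gives a $2\times2$ matrix $M$ and a linear form $\lambda$, both independent of $j$, with
$$\nu(\eta_{j+1})=M\nu(\eta_j),\qquad p_j=\lambda(\nu(\eta_j)).$$
By the Cayley–Hamilton theorem, $p_{j+2}=\mathrm{tr}(M)\,p_{j+1}-\det(M)\,p_j$. So the matrix $(p_{i+j})_{0\le i,j\le2}$ is singular, which means that
$$p_0p_3^2+p_1^2p_4+p_2^3-p_0p_2p_4-2p_1p_2p_3=0. \tag{9}$$

Define $\varphi$ on ordered triples of trees as follows:

- $\varphi=1$ on $(\xi_0,\xi_3,\xi_3)$, $(\xi_1,\xi_1,\xi_4)$ and $(\xi_2,\xi_2,\xi_2)$;
- $\varphi=-1$ on $(\xi_0,\xi_2,\xi_4)$;
- $\varphi=-2$ on $(\xi_1,\xi_2,\xi_3)$;
- $\varphi=0$ elsewhere.

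By (9), $\varphi$ has mean zero on three independent draws from $p_\pi$. For $f=\langle x_1,\dots,x_n\rangle$, let $\tilde p_f$ be the relative-frequency distribution, and write $\delta_x$ for the point mass at $x$. Put
$$\mathrm{est}_n(f)=\tilde p_f+\frac{\varphi(x_1,x_2,x_3)}{2n}\,\bigl(\delta_{\xi_2}-\delta_{x_4}\bigr).$$
The total mass is one. If $\varphi>0$, we remove $1/(2n)$ from $x_4$, which occurs in $f$. If $\varphi<0$, we remove at most $1/n$ from $\xi_2$, which then occurs in $f$. So $\mathrm{est}_n(f)$ is a probability distribution.

For (i), $\tilde p_f$ is unbiased. The correction has mean zero because $x_4$ is independent of $(x_1,x_2,x_3)$.

For (ii), the treebank $\langle\xi_0,\xi_3,\xi_3,\xi_0,\dots,\xi_0\rangle$ gives probability $1/(2n)$ to $\xi_2$.

For (iii), use the trees of $f$ as fragments, with their estimated probabilities. This suffices unless $\xi_2$ is outside $f$ and $\varphi(x_1,x_2,x_3)=1$. In that case $f$ contains $\xi_3$ or $\xi_4$, so the fragments $s\circ t^3$ and $y$ occur in $f$. Add $s\circ t^3$ with probability $1/(2n)$, and give $y$ probability one among the fragments with root $A$. **q.e.d.**

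By (iii), this is a DOP estimator in the sense of the all-fragments model. It is also consistent, since it differs from $\tilde p_f$ by at most $1/n$ in total variation. Its purpose here is to locate the threshold.

**Theorem 8** *Let $\mathcal X$ be infinite, $n\ge4$ and $d\ge1$. Then the following are equivalent:*

*(i) every estimator that is unbiased for all $\pi\in\Pi_{\mathcal F_d}$ completely overfits every treebank;*

*(ii) $d\ge3$.*

**Proof:** Combine Theorems 1, 6 and 7. **q.e.d.**

## 6 Grammars with Latent Annotations

Context can also be added to a grammar through hidden states (Matsuzaki, Miyao and Tsujii 2005). Split every nonterminal other than $S$ into $r$ copies $A[0],\dots,A[r-1]$, and allow every annotated version of every rule. The weight of a parse tree is the sum of the weights of its annotated versions. As before, the parameters are the strictly positive rule probabilities that define a distribution on $\mathcal X$. For the rules $S\to A$, $A\to aA$ (one for each terminal $a$) and an ending rule, these are the probabilistic finite automata with $r$ hidden states.

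**Theorem 9** *If $r\ge3$, an estimator that does not completely overfit some treebank is biased for almost every choice of annotated rule probabilities. If $r\le2$, $\mathcal X$ is infinite and $n\ge4$, the estimator of Theorem 7 is unbiased for every choice.*

**Proof:** Section 3 applies with annotated rules in place of fragments and annotated nonterminals in place of $\mathcal N$. Indeed, Theorem 1 is then the case of depth one for the annotated grammar. Theorems 2 and 3 use only two further facts about the weight of $x\in\mathcal X$: it is a homogeneous polynomial of degree $|x|$ with nonnegative coefficients, and $\Psi$ multiplies it by $z_S$. Both facts survive summation over annotations.

Let $r\ge3$, and let $x_0$ be an unseen tree that receives positive probability. Put $a=h(x_0)$. Take the coefficients $\gamma_{\sigma,j,e}$ from (5), and let them be zero for all other indices. For a rule $\sigma$ whose left-hand side is not $S$, give weight $\gamma_{\sigma,j,e}$ to the version with mother state $j$ and daughter states $e$. By induction, a tree $y$ has total weight $h(y)^j$ with root state $j\le2$. For a rule with left-hand side $S$, use the weight
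$$\gamma_{\sigma,2,e}-2a\gamma_{\sigma,1,e}+a^2\gamma_{\sigma,0,e}.$$
Each $x\in\mathcal X$ then has weight $(h(x)-a)^2$, and Theorems 3 and 4 apply.

Let $r\le2$. In the proof of Theorem 7, replace $\nu(\eta_j)$ by the vector of the total weights of $\eta_j$ with each root state. This vector has at most two coordinates, and it is again transformed linearly by $t$ and by $s$. So (9) holds, and unbiasedness follows as before. **q.e.d.**

## 7 Conclusion

We proved that unbiased estimation forces complete overfitting as soon as a DOP model contains the fragments of depth three, and that an estimator which generalizes is then biased almost everywhere. For every grammar with infinitely many parse trees, and treebanks of at least four trees, depth two does not force overfitting. The conflict found by Prescher et al. thus arises already in models with a fixed finite number of parameters.

Our results concern exact unbiasedness and give no lower bound on the size of the bias. It remains open how small the bias can be for a prescribed amount of generalization. It is also open whether Theorem 6(a) holds for a start symbol that is recursive, or for a model that keeps only those fragments of depth at most three that occur in a small treebank.

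## References

Bi, Y., Yang, H., Cai, J., Li, Z., Fang, Y. and Calhoun, V. D. (2026), Copying up to coincidence: Sharp prices of novelty and privacy in generative sampling, arXiv:2612.11857.

Bini, D. (1980), Relations between exact and approximate bilinear algorithms. Applications, *Calcolo* **17**, 87–97.

Bod, R. (1995), *Enriching Linguistics with Statistics: Performance Models of Natural Language*, PhD dissertation, University of Amsterdam.

Bod, R. (2001), What is the minimal set of fragments that achieves maximal parse accuracy?, *Proceedings of ACL 2001*.

Carlyle, J. W. and Paz, A. (1971), Realizations by stochastic finite automata, *Journal of Computer and System Sciences* **5**(1), 26–40.

Chi, Z. (1999), Statistical properties of probabilistic context-free grammars, *Computational Linguistics* **25**(1), 131–160.

Haber, G. and Malinovsky, Y. (2018), On the construction of unbiased estimators for the group testing problem, arXiv:1801.10547.

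Johnson, M. (2002), The DOP estimation method is biased and inconsistent, *Computational Linguistics* **28**(1), 71–76.

Kamath, G., Mouzakis, A., Regehr, M., Singhal, V., Steinke, T. and Ullman, J. (2023), A bias-accuracy-privacy trilemma for statistical estimation, arXiv:2301.13334.

Liu, P. (2021), A tree distinguishing polynomial, *Discrete Applied Mathematics* **288**, 1–8. arXiv:1904.03332.

Matsuzaki, T., Miyao, Y. and Tsujii, J. (2005), Probabilistic CFG with latent annotations, *Proceedings of ACL 2005*.

Mityagin, B. S. (2020), The zero set of a real analytic function, *Mathematical Notes* **107**, 529–530.

Prescher, D., Scha, R., Sima'an, K. and Zollmann, A. (2004), On the statistical consistency of DOP estimators, *Proceedings of the 14th Meeting of Computational Linguistics in the Netherlands*.

Scha, R. (1990), Taaltheorie en taaltechnologie; competence en performance, *in* Q. de Kort and G. Leerdam (eds), *Computertoepassingen in de Neerlandistiek*, Almere, pp. 7–22.

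Smith, N. A. and Johnson, M. (2007), Weighted and probabilistic context-free grammars are equally expressive, *Computational Linguistics* **33**(4), 477–491.

Somekh-Baruch, A., Leshem, A. and Saligrama, V. (2016), On the non-existence of unbiased estimators in constrained estimation problems, arXiv:1609.07415.

Zollmann, A. and Sima'an, K. (2005), A consistent and efficient estimator for Data-Oriented Parsing, *Journal of Automata, Languages and Combinatorics* **10**(2–3), 367–388.

Zuidema, W. (2006), Theoretical evaluation of estimation methods for Data-Oriented Parsing, *Conference Companion of EACL 2006*, pp. 183–186.
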